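# Exact Locality of Regression Splines With Relocated Knots

Claude

*Autonomous unpublished manuscript*

A least squares spline is only approximately local: the influence of an observation decays geometrically with the number of intervening knots, but it does not vanish. We ask what happens when the knots are relocated, as proposed by Zhou and Shen (2001), until every knot is used and no small move of one knot improves the fit. We show that, given the knots, the fit at a point is then *exactly* a weighted sum of the observations within a fixed number of knots. That number and the sum of the absolute weights are bounded in terms of the spline order $m$ alone, with no condition on mesh ratios. The design may be continuous and uniform. It may also be equally spaced, if any $m$ consecutive knots span a fixed number of design points and no corner of the spline falls on one. Two results on knot confounding follow. First, for Gaussian errors and a sufficiently large logarithmic deletion penalty, the number of knots retained in any interval is bounded by a constant times a local oracle quantity, whatever the regression function does elsewhere. Second, if a continuous spline with $K$ knots is observed without noise on the continuous design, then every such continuous fit either has exactly the true knots or has fewer than $K$ distinct knots.

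KEY WORDS: Equivalent kernel; Free-knot spline; Knot confounding; Knot relocation; Total positivity.

## 1. INTRODUCTION

Suppose that a spline of order $m\ge2$ is fitted by least squares to

$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the $x_i\in[0,1]$ are fixed and the errors are independent $N(0,\sigma^2)$. Zhou and Shen (2001) built their knot selection scheme on two ideas. The first is that a spline fit is nearly local, so that distant data can be ignored in computation. The second is that knots should be relocated as well as added and deleted. Without relocation, misplaced knots make redundant ones look significant, which they called *knot confounding*. They used locality to make relocation affordable. In this article we ask the reverse question: what does relocation do to locality?

For fixed knots, locality is well understood. Geometric decay follows from Demko's (1977) theorem on band matrices. Shadrin (2001) bounded the spline projector in the maximum norm for arbitrary knots, and Passenbrunner and Shadrin (2014) derived a geometric bound on its kernel that involves no mesh ratio. The tail in these bounds is real. A single large, badly fitted feature contaminates the whole curve and can protect any number of knots from deletion (see Sec. 4.1).

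Less is known about knots that are only locally optimal. Risk bounds such as those of Shen, Han, and Han (2022) concern global minimizers. Barrow, Chui, Smith, and Ward (1978) proved uniqueness theorems for linear splines and convex $f$, and Chow (1982) extended them to discontinuous piecewise polynomials. In general the criterion has many stationary points (Jupp 1978). For $m=2$ it is classical that a stationary fit coincides with the separate least squares lines on the knot intervals (Hudson 1966; Barrow et al. 1978). This happens because doubling a knot disconnects a linear spline, which is no longer true for $m\ge3$.

We show that relocation nevertheless removes the geometric tail for every order. Under the conditions of Section 2, the main findings are as follows:

1. Given relocated knots, the fit has an equivalent kernel of finite range. Its range and norm are bounded independently of the knots.
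2. The number of relocated knots that survive deletion in an interval is controlled by the complexity of $f$ on that interval alone.
3. For a noiseless spline on the continuous design, a relocated fit can be wrong only by having too few distinct knots.

The main step is to construct a uniformly bounded, locally supported dual basis for the B-splines inside the space of splines with doubled knots. Bounded local dual functionals are classical (de Boor 1976), but they are not required to lie in that space, and so need not annihilate the residual. Dahmen, Goodman, and Micchelli (1988) used extra knots to obtain compact support in spline interpolation. To our knowledge, the bound for arbitrary knots and the consequences for knot selection are new.

Section 2 defines the knot sequences under study. Section 3 treats locality, and Section 4 treats confounding. Section 5 concludes, and the Appendix contains the proofs.

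## 2. SPLINE REGRESSION AND STABLE KNOTS

Let $\mu$ be the empirical distribution of the design points. We also allow the *continuous design*, in which $\mu$ is Lebesgue measure on $[0,1]$, $\sigma=0$, and $y=f$ is any square-integrable function. Inner products and the norms $\|\cdot\|_q$ refer to $\mu$. Put

$$\delta=\sup_I\big|\mu(I)-|I|\big|,$$

the supremum being over subintervals of $[0,1]$. Thus $\delta=1/n$ when $x_i=i/n$, and $\delta=0$ for the continuous design.

A knot sequence is $\mathbf t=(t_1\le\dots\le t_k)$ in $(0,1)$, with $t_j=0$ for $j\le0$ and $t_j=1$ for $j>k$. Repeated knots are allowed, because relocation can bring knots together. The space $S(\mathbf t)$ is spanned by the polynomials of degree less than $m$ and, for each knot $z$ of multiplicity $r$, the functions $(x-z)_+^{m-1},\dots,(x-z)_+^{m-r}$. Its B-splines $N_1,\dots,N_{k+m}$ sum to 1, and $N_i$ has support $[t_{i-m},t_i]$. The fit $\hat f$ attains

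$$\mathrm{RSS}(\mathbf t)=\min_{s\in S(\mathbf t)}\|y-s\|_2^2 .$$

Knots are added and deleted according to the selector

$$\mathrm{RSS}(\mathbf t)+\lambda k.\tag{2}$$

We call $\mathbf t$ *stable* for $y$ if no sufficiently small move of a single knot lowers RSS, and deleting any one knot strictly raises it. This describes the outcome of relocation run to convergence, with unused knots dropped. Neither global nor joint local optimality is required.

We call $\mathbf t$ *regular* if no knot of multiplicity $m-1$ is an atom of $\mu$, and

$$t_i-t_{i-m+1}>H\delta,\qquad 1\le i\le k+m-1.\tag{3}$$

Here $H\ge1$ depends only on $m$ and is fixed in Lemma A.2. For the continuous design, regularity says only that multiplicities are less than $m$, so that the splines are continuous. For equally spaced data, (3) asks that any $m$ consecutive knots span a fixed number of design points. Ratios of knot spacings are unrestricted.

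Let $\mathbf t^+$ be obtained by raising the multiplicity of each distinct knot by one. The familiar first-order condition for free knots (Lemma A.1) gives, for regular stable $\mathbf t$,

$$\langle y-\hat f,s\rangle=0\qquad\text{for all }s\in S(\mathbf t^+).\tag{4}$$

The fit therefore satisfies more normal equations than it has coefficients. All of our results come from this surplus.

## 3. EFFECTS OF KNOT RELOCATION ON THE FIT

### 3.1 Exact Locality

We first identify how much data is needed to determine the fit.

**Theorem 1.** Let the design be continuous, let $\mathbf t$ have simple knots, and let $J$ be a union of $2m-3$ consecutive knot intervals. If $\mathbf t$ is stable for both $y$ and $\tilde y$, and $y=\tilde y$ on $J$, then the two fits agree on $J$. For $m\ge3$, this conclusion fails for every union of $2m-4$ consecutive knot intervals that contains neither 0 nor 1.

For cubic splines, five knot intervals suffice and four do not. The statement is conditional on the knots, whose positions depend on all of the data.

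Theorem 1 does not say how sensitive the fit is to the local data. This matters because adaptive knots can be extremely uneven. Our main result shows that a wider window, still of fixed size, gives bounds that hold uniformly. In the sequel $C$ denotes constants depending only on $m$, unless stated otherwise, and

$$I_j=[t_{j-L},t_{j+L}],\qquad h_j=\min_{j<i\le j+m}(t_i-t_{i-m}).$$

**Theorem 2.** There is an integer $L$, depending only on $m$, with the following property. For every regular $\mathbf t$ there is a kernel $W$, determined by $\mathbf t$ and $\mu$, such that

$$\hat f(x)=\int W(x,u)\,y(u)\,d\mu(u)\tag{5}$$

whenever $\mathbf t$ is stable for $y$. The kernel reproduces every element of $S(\mathbf t)$. If $x\in[t_j,t_{j+1}]$ and $t_j<t_{j+1}$, then

$$W(x,u)=0\ \text{ for }u\notin I_j,\qquad \|W(x,\cdot)\|_1\le C,\qquad \|W(x,\cdot)\|_2^2\le C/h_j.\tag{6}$$

The kernel $W$ is in general different from the projection kernel, which still has a geometric tail. The two give the same answer on every dataset for which the knots are stable.

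It follows that, for every $s\in S(\mathbf t)$ and $x$ as in Theorem 2, $|\hat f(x)-s(x)|$ is at most $C$ times the largest residual $|y-s|$ in $I_j$. One may take $s$ to be an extension of the spline fitted on $I_j$ only. The corresponding bound of Zhou and Shen (2001, thm. 2), which does not assume stability, involves a mesh ratio and residuals from outside the window. Neither appears here.

### 3.2 Local Error Bound

Put $\zeta^2=\sigma^2(2m+9\log n)/n$, with $\zeta=0$ for the continuous design.

**Corollary 1.** With probability at least $1-1/n$, for all regular stable $\mathbf t$ and all $x\in[t_j,t_{j+1}]$ with $t_j<t_{j+1}$,

$$|\hat f(x)-f(x)|\le C\inf_{s\in S(\mathbf t)}\ \sup_{u\in I_j}|f(u)-s(u)|+C\zeta h_j^{-1/2}.$$

The bound covers knots chosen from the data. It makes no assumption on $f$ outside $I_j$, so a jump of any height beyond that window contributes nothing to it.

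## 4. KNOT CONFOUNDING

### 4.1 The Number of Retained Knots

A knot *survives deletion* under (2) if removing it raises RSS by at least $\lambda$. Deletion alone places no limit on confounding. Take the continuous design, any simple knots $\mathbf t$, and $f(x)=A(x-z)_+^{m-1}$ with $z\in(0,1)\setminus\mathbf t$. The fit uses every knot of $\mathbf t$ (see the Appendix). Hence for large $A$ all $k$ knots survive, although $f$ has only one. Relocation rules this out.

For a closed interval $J$, let $e_K(f;J)$ be the infimum of $\int_J(f-s)^2d\mu$ over piecewise polynomials $s$ of degree less than $m$ with at most $K$ breakpoints. No continuity is required of $s$.

**Theorem 3.** There is a constant $C_0$, depending only on $m$, such that the following holds with probability at least $1-1/n$, and always for the continuous design. Let $\lambda>0$ satisfy $\lambda\ge C_0\zeta^2$. If $\mathbf t$ is regular and stable and all of its knots survive deletion, then for every closed interval $J\subset[0,1]$,

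$$\#\{1\le j\le k:t_j\in J\}\le C\min_{K\ge0}\left\{1+K+\frac{e_K(f;J)}{\lambda}\right\}.\tag{7}$$

For $J=[0,1]$ the term 1 may be omitted.

Thus an interval on which $f$ is a polynomial of degree less than $m$ retains a bounded number of knots. An interval on which $|f^{(m)}|\le A$ retains at most $C\{1+(A^2/\lambda)^{1/(2m+1)}\}$. These bounds do not depend on how the knots were found or on how poor the fit is elsewhere.

### 4.2 Spline Regression Functions

Zhou and Shen illustrated confounding with a cubic spline having four knots. Stepwise selection returned five, and relocation largely corrected the error. Without noise there is an exact explanation.

**Theorem 4.** Let the design be continuous. Let $f$ be a continuous spline of order $m$ with $K$ knots, counted with multiplicity, and let $\mathbf t$ be regular and stable. Then either $\mathbf t$ is the knot sequence of $f$ and $\hat f=f$, or $\mathbf t$ has at most $K-1$ distinct knots.

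No condition is placed on the spacing of the true knots, or on the sizes and signs of their coefficients. The counting argument is in the spirit of the one by which Åström and Söderström (1974) excluded false stationary points in ARMA estimation.

With noise, we obtain exact recovery of $K$ among separated knot sequences.

**Theorem 5.** Let $m\ge3$ and $x_i=i/n$, and let $f$ be a fixed spline of order $m$ with $K$ simple knots. Fix $\Delta>0$, and suppose that $\lambda\to0$ and $n\lambda/\log n\to\infty$. With probability tending to 1, the following holds for every stable $\mathbf t$ with $\min_{0\le j\le k}(t_{j+1}-t_j)\ge\Delta$. If no single addition or deletion lowers (2), then $k=K$, and each knot is within $O(\zeta)$ of the corresponding true knot.

## 5. CONCLUSION

Relocation supplies one extra normal equation for each distinct knot. These equations turn geometric decay into finite range, uniformly over regular knot sequences, and confine knot confounding to a bounded number of knots per feature of $f$.

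The results have three limitations. They concern relocation run to convergence, whereas a practical algorithm stops earlier. Theorem 3 needs a penalty larger by a logarithmic factor than the value $2\sigma^2/n$ used by Zhou and Shen. Finally, stability guards only against having too many knots. Whether enough knots are found depends on the addition step.

## APPENDIX: PROOFS

A matrix is *totally nonnegative* (TN) if all of its minors are nonnegative. We use three known facts.

**(F1)** B-spline collocation matrices at increasing points are TN (Schumaker 1981, chap. 4). Products of TN matrices are TN. If $G$ is TN and invertible, then $((-1)^{i+j}(G^{-1})_{ij})$ is TN. Every TN matrix is a limit of matrices with all minors positive (Pinkus 2010, chaps. 1–2).

**(F2)** For knots of multiplicity at most $m$, let $G_0=(\int N_iN_j\,dx)$ and $\kappa_i=\int N_i\,dx$, so that $m\kappa_i$ is the length of the support of $N_i$. Then

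$$|(G_0^{-1})_{ij}|\le C\gamma_0^{|i-j|}/\max(\kappa_i,\kappa_j),$$

where $\gamma_0<1$ depends only on $m$ (Passenbrunner and Shadrin 2014, thm. 1.2).

**(F3)** Suppose that a spline of order $2m$ on $[u,v]$ has interior knots of total multiplicity $\rho$ and vanishes on no subinterval. Then it has at most $2m+\rho-1$ zeros in $[u,v]$ (Schumaker 1981, sec. 4.7). A point may be counted $l$ times if the derivatives of order less than $l$ are continuous and vanish there.

We need four lemmas. Lemma A.1 proves (4), and Lemma A.2 transfers (F2) to the design $\mu$. Lemma A.3 shows that cancelling a tail exactly requires no larger coefficients than least squares regression does. Lemma A.4 uses it to construct the local dual basis.

**Lemma A.1.** If $\mathbf t$ is regular and stable, then (4) holds.

*Proof.* Let $z$ have multiplicity $r\le m-1$. Write $\hat f=s_0+a(x-z)_+^{m-r}$, where $s_0$ uses one copy of $z$ fewer. Deletion raises RSS, so $a\ne0$.

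Move one copy of $z$ to $z+h$. The new space contains $s_0$ and the divided difference of $\theta\mapsto(x-\theta)_+^{m-1}$ at the $r$ points $z,\dots,z,z+h$. By the Hermite–Genocchi formula, this divided difference is a nonzero multiple of

$$\psi_h(x)=E(x-z-hV)_+^{m-r},$$

where $V\in[0,1]$ is a random variable with mean $1/r$. By stability, $\|y-s_0-a\psi_h\|_2^2$ has a local minimum at $h=0$. It is differentiable there, because $\mu(\{z\})=0$ when $m-r=1$. Setting the derivative to zero gives $\langle y-\hat f,(x-z)_+^{m-r-1}\rangle=0$. ∎

**Lemma A.2.** There are $H\ge1$ and $\gamma<1$, depending only on $m$, with the following property. If every B-spline of a knot sequence has support longer than $H\delta$, then $G=(\langle N_i,N_j\rangle)$ is TN and positive definite, and

$$|(G^{-1})_{ij}|\le \frac{C\gamma^{|i-j|}}{\max(\kappa_i,\kappa_j)},\qquad \|N_i\|_q\le C\kappa_i^{1/q}\quad(1\le q\le\infty).\tag{A.1}$$

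The orthogonal projector onto the spline space has norm at most $C$ on $L^q(\mu)$ for $q=1,2,\infty$.

*Proof.* Total nonnegativity follows from (F1) and the Cauchy–Binet formula. The support of $N_i$ has $\mu$-measure at most $m\kappa_i+\delta\le2m\kappa_i$, which gives the second bound in (A.1).

Write $G=G_0+E$. B-splines are unimodal with values in $[0,1]$, so $N_iN_j$ is an average of indicators of intervals. Hence $|E_{ij}|\le\delta$, and $E_{ij}=0$ for $|i-j|\ge m$. By (F2),

$$|(G_0^{-1}E)_{ij}|\le (C/H)\gamma_0^{|i-j|}.$$

Put $\gamma=\gamma_0^{1/2}$. The norm $\|A\|_*=\max_i\sum_j|A_{ij}|\gamma^{-|i-j|}$ is submultiplicative, and $\|G_0^{-1}\mathrm{diag}(\kappa_j)\|_*\le C$. Choose $H$ so that $\|G_0^{-1}E\|_*\le1/2$. Then $G$ is invertible and $\|G^{-1}\mathrm{diag}(\kappa_j)\|_*\le C$. Symmetry gives the first bound in (A.1).

The projector has the symmetric kernel $\sum_{i,j}N_i(x)(G^{-1})_{ij}N_j(u)$. By (A.1), its absolute integral in either variable is at most $C$. ∎

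The next lemma is a comparison principle of the kind known for Descartes systems (cf. Smith 1978).

**Lemma A.3.** Let $A$ be a $(p+1)\times2p$ TN matrix with rows $A_0,\dots,A_p$. Suppose that $A_1,\dots,A_p$ are independent on the first $p$ columns, and that $A_0=\sum_{b=1}^p\bar x_bA_b$ on those columns. Then there are numbers $x_b$ with $|x_b|\le|\bar x_b|$ such that $A_0=\sum_{b=1}^px_bA_b$ on the last $p$ columns.

*Proof.* First suppose that all minors are positive. For columns $Z=\{z_1<\dots<z_p\}$, let

$$F^Z=A_0+\sum_{b=1}^pc_b^ZA_b$$

be the combination that vanishes on $Z$. By Cramer's rule, $c_b^Z$ has sign $(-1)^b$. Likewise, for $l\notin Z$, the entry $F^Z(l)$ has sign $(-1)^{\#\{z\in Z:\,z<l\}}$.

Form $Z'$ by increasing one column $z_v$ without changing the order. The difference $F^{Z'}-F^Z$ is a combination of $A_1,\dots,A_p$. It vanishes on $Z$ except at $z_v$, where it has sign $(-1)^{v-1}$. By Cramer's rule again, $c_b^{Z'}-c_b^Z$ has sign $(-1)^{b+v}(-1)^{v-1}=(-1)^{b-1}$. Therefore $|c_b^{Z'}|<|c_b^Z|$. Moving the first $p$ columns to the last $p$, one at a time and starting from the right, proves the claim.

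In general, approximate $A$ as in (F1). The vectors $\bar x$ converge, so the corresponding vectors $x$ are bounded. Any limit point has the required properties. ∎

**Lemma A.4.** There is an integer $L_0$, depending only on $m$, such that for every regular $\mathbf t$ and $1\le i\le k+m$ there is $g_i\in S(\mathbf t^+)$ with

$$\langle g_i,N_j\rangle=1\{i=j\},\qquad \operatorname{supp}g_i\subset[t_{i-L_0},t_{i+L_0}],\qquad \|g_i\|_q\le C\kappa_i^{1/q-1}\quad(q=1,2).$$

*Proof. Step 1 (a few extra knots).* Put $p=m-1$, and let $D>4m$ be an integer to be chosen. Define

$$B_+=\{t_{i+D},t_{i+2D},\dots,t_{i+pD}\},\qquad B_-=\{t_{i-D},t_{i-2D},\dots,t_{i-pD}\}.$$

Take $B_+=\emptyset$ instead if $i+pD>k-m$, and $B_-=\emptyset$ instead if $i-pD\le m$. Let $\boldsymbol\tau$ be $\mathbf t$ with one extra copy of each knot in $B=B_-\cup B_+$. Then $S(\mathbf t)\subset S(\boldsymbol\tau)\subset S(\mathbf t^+)$.

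Any $m+1$ consecutive knots of $\boldsymbol\tau$ include at most one extra copy. By (3), Lemma A.2 therefore applies to $\boldsymbol\tau$, and also to $\boldsymbol\tau$ with one extra copy removed. Let $\tilde N_l$, $\tilde\kappa_l$, and $G$ refer to $\boldsymbol\tau$. For a vector $d$, put

$$\phi[d]=\sum_l(G^{-1}d)_l\tilde N_l,\qquad\text{so that}\qquad\langle\phi[d],\tilde N_l\rangle=d_l.$$

The extra knots do not alter the B-splines that are active on the support of $N_i$. Hence $N_i=\tilde N_{i'}$ for some $i'$, and each $s\in S(\mathbf t)$ has the same coefficient for this B-spline in both bases. Let $d^0$ be the $i'$th unit vector and $\phi_0=\phi[d^0]$. Then, using (A.1),

$$\langle\phi_0,N_j\rangle=1\{i=j\},\qquad\|\phi_0\|_q\le C\kappa_i^{1/q-1}.\tag{A.2}$$

For $b\in B$, of multiplicity $r$ in $\mathbf t$, let $d^b_l$ be the jump of $\tilde N_l^{(m-r-1)}$ at $b$, and put $\phi_b=\phi[d^b]$. This function spans the orthogonal complement in $S(\boldsymbol\tau)$ of the space without the extra copy of $b$. In particular, $\phi_b\perp S(\mathbf t)$. We will subtract multiples of the $\phi_b$ from $\phi_0$ to cancel its tails.

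The divided difference formula for B-splines shows that $d^b_l\ne0$ exactly when the knots of $\tilde N_l$ include all $r+1$ copies of $b$. Up to a fixed sign, $d_l^b$ then has the sign of $\prod(b-\tau)$, the product being over the other knots $\tau$ of $\tilde N_l$. So $d^b$ is supported on a block of at most $m+1$ consecutive indices and alternates in sign there. The blocks of the vectors $d^a$, $a\in B\cup\{0\}$, occur in the order $B_-,0,B_+$ and are at least $D-m$ apart. Here 0 is only a label.

*Step 2 (near orthogonality).* Let $q\in\{1,2\}$, with conjugate exponent $q'$. Hölder's inequality and (A.1) give

$$|d^a_l|\le C\tilde\kappa_l^{1/q'}\|\phi_a\|_q,\qquad |d^b_l|\le C\tilde\kappa_l^{1/q}\|\phi_b\|_{q'}.$$

Since $\langle\phi_a,\phi_b\rangle=(d^a)^TG^{-1}d^b$, it follows from (A.1) that, for $a\ne b$,

$$|\langle\phi_a,\phi_b\rangle|\le C\gamma^{D-m}\|\phi_a\|_q\|\phi_b\|_{q'}.$$

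For $b\in B$, the rank-one projector onto $\phi_b$ is the difference of two projectors covered by Lemma A.2. Its norm on $L^q(\mu)$ equals $\|\phi_b\|_q\|\phi_b\|_{q'}/\|\phi_b\|_2^2$, which is therefore at most $C$. None of these constants depends on $D$. We can thus fix $D$, depending only on $m$, so that for both values of $q$,

$$|\langle\phi_a,\phi_b\rangle|\,\|\phi_b\|_q\le\eta\,\|\phi_a\|_q\|\phi_b\|_2^2,\qquad \eta=\frac1{4m},\quad b\in B,\ a\ne b.\tag{A.3}$$

*Step 3 (cancelling one tail).* Suppose that $B_+\ne\emptyset$, and let $\ell$ be the last index of its last block. The indices $\ell+1,\dots,\ell+p$ exist because $i+pD\le k-m$. We claim that for each $a\in B_-\cup\{0\}$ there are numbers $x_{ab}$, $b\in B_+$, such that

$$|x_{ab}|\,\|\phi_b\|_q\le2\eta\|\phi_a\|_q\qquad(q=1,2)\tag{A.4}$$

and all B-spline coefficients of $\phi_a-\sum_{b\in B_+}x_{ab}\phi_b$ beyond index $\ell$ vanish.

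Let $\bar x_{ab}$ be the least squares coefficients of $\phi_a$ on $\{\phi_b:b\in B_+\}$, and put $X=\max_b|\bar x_{ab}|\,\|\phi_b\|_q$. The normal equations and (A.3) give $X\le\eta(\|\phi_a\|_q+pX)$. Hence the $\bar x_{ab}$ satisfy (A.4).

Now form the matrix with entries $d^TG^{-1}d'$. Its rows are indexed by $d^a$ followed by the $d^b$, $b\in B_+$, in increasing order. Its columns are indexed by the same $d^b$ followed by the unit vectors with indices $\ell+1,\dots,\ell+p$. Changing the sign of any of these vectors does not affect the claim, so we may assume that $(-1)^ld_l\ge0$ for each of them.

The matrix then equals

$$U^T\big((-1)^{j+l}(G^{-1})_{jl}\big)U',$$

where $U$ and $U'$ have nonnegative columns with disjoint, ordered supports. All three factors are TN. Lemma A.3 supplies $x_{ab}$ with $|x_{ab}|\le|\bar x_{ab}|$ such that the coefficient vector

$$v=G^{-1}\Big(d^a-\sum_{b\in B_+}x_{ab}d^b\Big)$$

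vanishes at $\ell+1,\dots,\ell+p$.

We also have $(Gv)_l=0$ for $l>\ell$, and $G_{jl}=0$ for $|j-l|>p$. So the part of $v$ beyond $\ell+p$ is annihilated by a principal submatrix of $G$. That submatrix is positive definite, and the claim follows.

By reflection, if $B_-\ne\emptyset$, there are numbers $x_{ab}$ for $a\in B_+\cup\{0\}$ and $b\in B_-$ that satisfy (A.4) and cancel the left tail.

*Step 4 (cancelling both tails).* Consider the equations

$$\alpha_b=x_{0b}-\sum_{a\in B_\mp}\alpha_ax_{ab},\qquad b\in B_\pm.$$

By (A.4), the linear map on the right has norm at most $2\eta p\le1/2$ with respect to $\max_b|\alpha_b|\,\|\phi_b\|_q$. There is therefore a unique solution, and it satisfies $|\alpha_b|\,\|\phi_b\|_q\le4\eta\|\phi_0\|_q$ for both values of $q$.

Put $g_i=\phi_0-\sum_{b\in B}\alpha_b\phi_b$. Then $\|g_i\|_q\le3\|\phi_0\|_q$, and $g_i-\phi_0\perp S(\mathbf t)$. By (A.2), this gives the required duality and norm bounds.

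If $B_+\ne\emptyset$, the equations for $b\in B_+$ show that

$$g_i=\Big(\phi_0-\sum_{b\in B_+}x_{0b}\phi_b\Big)-\sum_{a\in B_-}\alpha_a\Big(\phi_a-\sum_{b\in B_+}x_{ab}\phi_b\Big).$$

By Step 3, this function vanishes to the right of $t_{i+L_0}$, where $L_0=pD+2m$. If $B_+=\emptyset$, then $t_{i+L_0}=1$. The left side is treated in the same way. ∎

### Proof of Theorem 1

For the continuous design, define

$$M(z)=\int_0^1\{y(x)-\hat f(x)\}(x-z)_+^{m-1}dx.\tag{A.5}$$

Then $M^{(m)}$ is a nonzero constant times $y-\hat f$, and $M$ has zeros of order $m$ at 0 and 1. For regular stable $\mathbf t$, (4) shows that $M$ has a zero of order $r+1$ at each knot of multiplicity $r$.

Let $U$ be the difference of the functions (A.5) for $y$ and $\tilde y$. On $J$ it is a spline of order $2m$ with simple knots, and it has a double zero at each $t_j\in J$. If $U\not\equiv0$ on $J$, take a maximal subinterval of $J$ on which its zeros are isolated. Suppose that this subinterval consists of $l$ knot intervals and that $e$ of its endpoints are interior to $J$. At those endpoints $U$ has zeros of order $2m-1$. By (F3),

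$$2(l+1)+e(2m-3)\le2m+l-2,\qquad\text{that is,}\qquad l+e(2m-3)\le2m-4.$$

This is impossible if $e\ge1$. It is also impossible if $e=0$, since then $l=2m-3$. Hence the fits agree on $J$.

Now let $m\ge3$ and let $J\subset(0,1)$ consist of $2m-4$ knot intervals. Splines of order $2m$ on $J$ form a space of dimension $4m-5$, and double zeros at the knots impose $4m-6$ conditions. Let $U$ be a nonzero solution. It has at least $m$ zeros, so $U^{(m)}\not\equiv0$.

Extend $U$ smoothly past the ends of $J$, so that it vanishes outside a small neighborhood of $J$ containing no further knots. Integration by parts gives $U^{(m)}\perp S(\mathbf t^+)$. Choose $s\in S(\mathbf t)$ equal to $U^{(m)}$ on $J$, and $y\in S(\mathbf t)$ using every knot. Set

$$\tilde y=y+\theta(s-U^{(m)}).$$

Then $\tilde y=y$ on $J$, but the fit to $\tilde y$ is $y+\theta s$. It satisfies (4), so the gradient of RSS vanishes at $\mathbf t$. The Hessian of RSS in the knots is continuous in the knots and in $\theta$. At $\theta=0$ it is positive definite, because the residual is zero and the functions $(x-t_j)_+^{m-2}$ are independent modulo $S(\mathbf t)$. Thus $\mathbf t$ is stable for both $y$ and $\tilde y$ when $\theta\ne0$ is small. ∎

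### Proof of Theorem 2 and Corollary 1

Take $L=L_0+m$ and

$$W(x,u)=\sum_iN_i(x)g_i(u).$$

By Lemma A.4, $W$ reproduces $S(\mathbf t)$. For stable $\mathbf t$, (4) gives $\langle g_i,y\rangle=\langle g_i,\hat f\rangle$, which proves (5). For $x\in[t_j,t_{j+1}]$, the function $W(x,\cdot)$ is a convex combination of $g_{j+1},\dots,g_{j+m}$. This proves (6).

For each run of consecutive observations, project the errors onto the polynomials of degree less than $m$. There are at most $n^2$ runs, and $P(\chi_m^2>2m+3x)\le e^{-x}$ (Laurent and Massart 2000, lem. 1). With probability at least $1-1/n$, all of these projections therefore have squared Euclidean length at most $n\zeta^2$. On this event, the Cauchy–Schwarz inequality gives

$$|\langle\epsilon,g\rangle|\le\zeta\sqrt l\,\|g\|_2\tag{A.6}$$

for every piecewise polynomial $g$ of degree less than $m$ with at most $l$ nonzero pieces.

For any $s\in S(\mathbf t)$,

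$$\hat f(x)-s(x)=\langle W(x,\cdot),f-s\rangle+\langle W(x,\cdot),\epsilon\rangle.$$

Since $W(x,\cdot)$ has at most $2L$ nonzero pieces, (6) and (A.6) give the corollary. ∎

### Proof of Theorem 3

Work on the event (A.6). Let $s$ be a piecewise polynomial on $J$ with at most $K$ breakpoints. Call $j\in\{1,\dots,k\}$ *good* if $I_j\subset J$ and $I_j$ contains no breakpoint. Each point belongs to at most $2L+m$ of the windows $I_j$. Hence all but $(K+2)(2L+m)$ of the knots in $J$ have good indices. For $J=[0,1]$, the factor $K+2$ can be replaced by $K$.

Let $j$ be good, and let $P$ be the polynomial that equals $s$ on $I_j$. Write $\hat f-P=\sum_ic_iN_i$. For $j\le i\le j+m$, the support of $g_i$ lies in $I_j$, and (4) gives $c_i=\langle g_i,f-P\rangle+\langle g_i,\epsilon\rangle$. By Lemma A.4 and (A.6),

$$\kappa_ic_i^2\le C\int_{I_j}(f-s)^2d\mu+C\zeta^2.$$

The B-splines with $i<j$ or $i>j+m$ remain available after the $j$th knot is deleted. Thus $\hat f-\sum_{i=j}^{j+m}c_iN_i$ lies in the smaller space. The increase $D_j$ in RSS is the squared distance from $\hat f$ to that space, so

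$$D_j\le\Big\|\sum_{i=j}^{j+m}c_iN_i\Big\|_2^2\le C_1\int_{I_j}(f-s)^2d\mu+C_1\zeta^2,$$

where $C_1$ depends only on $m$. Take $C_0=2C_1$. Since $D_j\ge\lambda$, every good index satisfies

$$\lambda\le2C_1\int_{I_j}(f-s)^2d\mu.$$

Sum over the good indices, use the bounded overlap of the windows, and minimize over $s$ and $K$. ∎

### Proof of Theorem 4

By stability, $\hat f$ uses each knot of $\mathbf t$ with its full multiplicity. If $\hat f=f$, the two knot sequences therefore coincide.

Otherwise the function $M$ in (A.5) is a nonzero spline of order $2m$. It is of class $C^m$, because $f-\hat f$ is continuous. Let $[u,v]$ be a maximal interval on which its zeros are isolated. Suppose that $(u,v)$ contains $K'$ true knots, counted with multiplicity, and $d$ distinct knots of $\mathbf t$, of total multiplicity $\rho$. Let $e$ be the number of the endpoints $u,v$ that lie in $(0,1)$.

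The knots of $\mathbf t$ in $(u,v)$ supply $\rho+d$ zeros of $M$. Each endpoint supplies $m$ zeros. An endpoint in $(0,1)$ supplies at least one more, since $M\in C^m$ vanishes on its other side. The interior knots of $M$ have total multiplicity at most $\rho+K'$. By (F3),

$$\rho+d+2m+e\le2m+\rho+K'-1.$$

So $[u,v]$ contains at most $d+e\le K'-1$ distinct knots of $\mathbf t$.

Outside these maximal intervals $\hat f=f$, so every knot of $\mathbf t$ there is a true knot. Summing over the intervals, of which there is at least one, gives at most $K-1$ distinct knots. ∎

*The example of Section 4.1.* Suppose that the fit does not use some knot. Then $M$ is a spline of order $2m$ with at most $k$ simple knots, and it is nonzero because $z\notin\mathbf t$. By the ordinary normal equations, it vanishes at all $k$ points of $\mathbf t$.

If $M$ vanishes on no subinterval, it has at least $2m+k$ zeros, contrary to (F3). Otherwise take a maximal interval as above, with $\rho$ interior knots. All of these except possibly $z$ are zeros, and the endpoints supply at least $2m+1$ more. This again contradicts (F3). ∎

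### Proof of Theorem 5

Work on the event (A.6). In this proof, constants may also depend on $f$ and $\Delta$. The sequences considered have $k\le1/\Delta$ and are regular for large $n$. Write

$$f=P+\sum_{l=1}^Kb_l\psi_l,\qquad \psi_l(x)=(x-z_l)_+^{m-1},\qquad b_l\ne0,$$

where $P$ is a polynomial, and let $\Pi$ be the projector onto $S(\mathbf t)$.

Adding $z_l$ does not lower (2), and $\|\psi_l\|_2\le1$. Hence $|\langle y-\hat f,\psi_l\rangle|\le\sqrt\lambda$. By (A.6),

$$\|f-\Pi f\|_2^2=\sum_lb_l\langle f-\Pi f,\psi_l\rangle=O(\sqrt\lambda+\zeta)\to0.$$

The $\Delta$-separated sequences form a compact set. It follows that each $z_l$ has a knot $t_{j(l)}$ such that $\omega=\max_l|t_{j(l)}-z_l|\to0$, uniformly over the sequences considered. (Take $\omega=0$ if $K=0$.)

Since $m\ge3$, Taylor's formula gives $\|f-f_1\|_\infty=O(\omega^2)$, where

$$f_1=P+\sum_lb_l\Big\{(x-t_{j(l)})_+^{m-1}+(m-1)(t_{j(l)}-z_l)(x-t_{j(l)})_+^{m-2}\Big\}\in S(\mathbf t^+).$$

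By (4), $\hat f$ is also the projection of $y$ onto $S(\mathbf t^+)$. Therefore $\|\hat f-f_1\|_2=O(\omega^2+\zeta)$.

For large $n$, the truncated power basis of $S(\mathbf t^+)$ is uniformly well conditioned on the $\Delta$-separated sequences. The fit has no terms $(x-t_j)_+^{m-2}$, so comparing coefficients gives $\omega=O(\omega^2+\zeta)$, and hence $\omega=O(\zeta)$. Any further knot would have a coefficient of order $\zeta$ in $\hat f$. Deleting it would raise RSS by $O(\zeta^2)=o(\lambda)$ and so would lower (2). Thus $k=K$. ∎
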